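# The Capacity of Virtual-Time Conflict Resolution in Corridor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much traffic UAVs on fixed paths can deconflict by adjusting virtual time alone. Path-following is ideal, and conflicts occur only at corridors, each of which requires a headway $\Delta$. A UAV uses each corridor at most once and meets corridors at least $L$ apart in virtual time. Its pace may differ from nominal by $\varepsilon\le1/2$, and its virtual acceleration is bounded by $a$. Capacity is the worst-case corridor utilization that can be served with coordination error at most a fixed multiple $\Lambda\ge4$ of the window over which demand is measured.

Let $p=\varepsilon L/\Delta$ and $q=aL^2/\Delta$. We prove that capacity is zero if $p<1/6$, and positive for every $a>0$ if $p$ exceeds an absolute constant. For $p,q\ge1$, the capacity loss has exact order $\max\{p^{-2},(pq)^{-1},q^{-4}\}$. A receding-horizon scheme, in which only nearby UAVs optimize together, attains this order. Its horizon and coordination error do not depend on fleet size or mission length, and both have optimal order in heavy traffic.

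## I. Introduction

UAVs that share an airspace must keep to a common schedule while taking turns at narrow passages and crossings. Time-critical cooperative path-following [1] assigns each vehicle a fixed path and a scalar *virtual time* that sets its progress along the path. Separation is normally built into the paths before the flight.

Game-theoretic and distributed model predictive control (MPC) formulations [2], [3] aim to move this task from the planner to the virtual-time controller. Poghosyan et al. [3] prove local exponential synchronization for prediction horizon one on a fixed graph. They also simulate four UAVs that choose their own order through one corridor. This raises a question about the whole framework: with many UAVs and many corridors, how much deconfliction can virtual time provide, and how far ahead must the vehicles look?

We answer it for the following model. At most $\rho W/\Delta$ UAVs are nominally due at any corridor in any window of length $W$, and they may all be due at the same instant. An isolated corridor can serve $\rho=1$ with delays below $W$. In a network the corridors are coupled, because a UAV cannot stop and carries its delay from one corridor to the next.

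Let $\rho_\Lambda$ be the supremum of the loads that can always be served with deviations at most $\Lambda W$, where $\Lambda\ge4$. With $p,q$ as in the abstract, put
$$\eta(p,q)=\max\{p^{-2},\,(pq)^{-1},\,q^{-4}\}.$$
Under the assumptions of Section II, Theorems 2–5 give absolute constants $C,p_0$ such that
$$\begin{aligned}
&\rho_\Lambda=0 &&\text{if } p<1/6,\\
&\rho_\Lambda>0 &&\text{if } p\ge p_0,\\
&C^{-1}\eta(p,\Lambda q)\le 1-\rho_\Lambda\le C\,\eta(p,q) &&\text{if } p,q\ge1 .
\end{aligned}\tag{1}$$
Since $\eta(p,\Lambda q)\ge\Lambda^{-4}\eta(p,q)$, the last line is sharp for fixed $\Lambda$. The loss is set by the speed margin when $q\ge p$, by acceleration when $q\le p^{1/3}$, and by both in between. The impossibility statements apply to every controller, including a centralized offline planner.

The upper bound on the loss is attained by a local receding-horizon scheme with no prescribed passage order. Its horizon is of the order of the time one UAV needs to shift its schedule by $W$. Theorem 6 shows that this order is necessary when $\rho$ is bounded below and a window may contain two UAVs.

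Conflict resolution by timing goes back to path–velocity decomposition [4]. Guarantees are known for a single intersection [5] and for rhythmic control of grid networks [6]. General route sets have been treated numerically [7]. The closest results for arbitrary networks concern packet routing. Leighton, Maggs and Rao [8] obtain schedules within a constant factor of optimal with bounded buffers, and loads near one are treated in [9], [10]. These results have no acceleration limit and allow delay to grow with route length. We know of no earlier result of the form (1).

Our construction borrows delays on many scales from [8], and the idea of fixing them while controlling conditional expected loads from Rothvoß [11]. We fix the delays using the recent proof of the Komlós conjecture [12], [13] and the halving method of [14]. The new ingredients are smooth maneuvers with a time-independent uniform law, the division of the speed and acceleration limits among the scales, and the traffic patterns of Section V.

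Our scheme minimizes a different cost from the quadratic one in [3]. Its constants are not optimized, and we make no claim about real-time computation.

## II. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line.

### A. Virtual Time

UAV $i$ has a desired trajectory $x_{d,i}:\mathbb R\to\mathbb R^3$ with speed at most $v$, extended by constants outside the mission. Its position at time $t$ is $x_{d,i}(\gamma_i(t))$. The virtual time $\gamma_i:\mathbb R\to\mathbb R$ is *admissible* if it has a Lipschitz derivative and
$$|\dot\gamma_i-1|\le\varepsilon,\qquad |\ddot\gamma_i|\le a\ \text{ a.e.},$$
where $0<\varepsilon\le1/2$ and $a>0$. As in [3], the deviation is $\delta_i(t)=\gamma_i(t)-t$.

We work with the *delay* $y_i(s)=\gamma_i^{-1}(s)-s$, for which $\sup|y_i|=\sup|\delta_i|$. Since $\dot\gamma_i=(1+y_i')^{-1}$ and $\ddot\gamma_i=-y_i''(1+y_i')^{-3}$,
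$$|y_i'|\le\tfrac\varepsilon2,\ |y_i''|\le\tfrac a4\ \Longrightarrow\ \gamma_i\text{ admissible}\ \Longrightarrow\ |y_i'|\le2\varepsilon,\ |y_i''|\le8a.\tag{2}$$
We also use Landau's inequality $\sup|y'|^2\le4\sup|y|\sup|y''|$ on $\mathbb R$.

Define the mutually inverse functions
$$M(t)=\min\{\varepsilon t,at^2\},\qquad T(x)=\max\{x/\varepsilon,\sqrt{x/a}\}.$$
Up to constants, $M(t)$ is the delay that can be built up in time $t$, and $T(x)$ is the time needed to build up delay $x$. We have $T(x)\ge2x$ and, for $r\ge1$,
$$rM(t)\le M(rt)\le r^2M(t),\qquad \sqrt r\,T(x)\le T(rx)\le rT(x).\tag{3}$$

### B. Corridor Navigation

A *passage* $e=(i,c,s_e)$ means that $x_{d,i}(s_e)$ is the entry point of corridor $c$. A *pattern* is a finite set of passages, and we write $e\in c$ for the passages through $c$. The virtual times are *safe* if, at each corridor, the real entry times $s_e+y_i(s_e)$ are pairwise at least $\Delta$ apart. Outside the corridors the UAVs do not interact.

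**Assumption 1.** Each UAV uses each corridor at most once. The nominal times $s_e$ of its passages are pairwise at least $L$ apart.

**Assumption 2.** For each corridor $c$, every half-open interval of length $W$ contains at most $\rho W/\Delta$ of the times $s_e$, $e\in c$, counted with multiplicity.

Assumption 2 is a window condition of the kind used in adversarial queueing [15]. Any pattern satisfying Assumption 1 can be realized by placing the entry points in a ball of diameter $vL$.

For $\Lambda\ge4$, the *capacity* $\rho_\Lambda$ is the supremum of those $\rho\in[0,1]$ with the following property: for every $W>0$, every pattern satisfying Assumptions 1–2 has safe admissible virtual times with $|\delta_i|\le\Lambda W$.

A deterministic scheme has *horizon* $H$ if its output up to any time $t$ is unchanged when the path and passages of each UAV $i$ are altered beyond virtual time $\gamma_i(t)+H$.

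Finally, put $p=\varepsilon L/\Delta$, $q=aL^2/\Delta$ and $\sigma=M(L)/\Delta=\min\{p,q\}$. For $p,q\ge1$,
$$\frac{M(L)}{M(\sigma^2L)}=\max\Big\{\frac1{p\sigma},\frac1{q\sigma^3}\Big\}=\eta(p,q).\tag{4}$$

## III. Main Approach

The scheme spreads the traffic by maneuvers of decreasing amplitude. It then serves each corridor in order of arrival. The UAVs share a clock and the parameters $\varepsilon,a,v,L,\Delta,W$.

We begin with the shape of a maneuver. Fix a law $\pi$ with a smooth density supported in $[-1,1]$ and distribution function $F_0$. Let $F(\alpha,\cdot)$ be the distribution function of $(1-\alpha)\xi+\alpha\xi'$ for independent $\xi,\xi'\sim\pi$. For $\alpha<1$,
$$F(\alpha,x)=\mathbb E F_0\Big(\frac{x-\alpha\xi'}{1-\alpha}\Big),$$
and a symmetric formula holds for $\alpha>0$. Hence $F$ is smooth on $[0,1]\times\mathbb R$.

Fix a smooth $\varphi:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$, and set
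$$g(u,\xi,\xi')=F\big(\varphi(u),(1-\varphi(u))\xi+\varphi(u)\xi'\big)-\tfrac12 .$$
For $\boldsymbol\xi\in[-1,1]^{\mathbb Z}$, let $Z(u;\boldsymbol\xi)=g(u-k,\xi_k,\xi_{k+1})$ on $[k,k+1]$. This function is constant near each integer. It is therefore smooth, with $|Z|\le1/2$ and $|Z'|,|Z''|\le C$. If the $\xi_k$ are independent with law $\pi$, then $Z(u)$ is uniform on $[-1/2,1/2]$ for *every* $u$, because $F(\alpha,\cdot)$ is continuous.

Next we choose the scales. Given $\mu,m_*>0$, let $m_\ell=2^{-\ell}W$, and let $J\ge0$ be the first index with $m_J\le\mu$. For $\ell<J$ put
$$r_\ell=\frac{m_\ell}{m_*},\qquad b_\ell=m_\ell\min\big\{2^{\ell/2},\max\{r_\ell,r_\ell^{-1}\}^{1/2}\big\},\qquad T_\ell=C_0T(b_\ell),\tag{5}$$
where $C_0\ge1$ is fixed in Lemma 1. Starting from $\Theta_i^0(s)=s$, define the provisional schedules
$$\Theta_i^{\ell+1}=\Theta_i^\ell+m_\ell Z\big(\Theta_i^\ell/T_\ell;\boldsymbol\xi_{i,\ell}\big),\qquad \theta_e^\ell=\Theta_i^\ell(s_e).\tag{6}$$
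At level $\ell$, each UAV thus chooses one scalar $\xi_{i,\ell,k}$ per period $T_\ell$.

The cost measures how these choices change the predicted demand. Let $G$ be the distribution function of $\sum_{j\ge0}2^{-j}U_j$, where the $U_j$ are independent and uniform on $[-1/2,1/2]$. This classical law is supported in $[-1,1]$. Its density is smooth, since its characteristic function decays faster than any power. The functions $G_\ell(x)=G(x/m_\ell)$ satisfy
$$G_\ell(x)=\mathbb E\,G_{\ell+1}(x-m_\ell U_0).\tag{7}$$
The predicted cumulative demand of corridor $c$ is
$$A_c^\ell(x)=\sum_{e\in c}G_\ell(x-\theta_e^\ell).$$

Fix a level $\ell$. Passage $e$ lies in *block* $k$ if $\theta_e^\ell/T_\ell=k+u_e$ with $u_e\in[0,1)$. Put
$$\psi_e(x;\xi,\xi')=G_{\ell+1}\big(x-\theta_e^\ell-m_\ell g(u_e,\xi,\xi')\big),\qquad \bar\psi_e(x;\xi)=\int\psi_e(x;\xi,\xi')\,\pi(d\xi').$$
Let $X_{i,k}(\xi)$ be the following family of functions of $x$, indexed by corridors. If UAV $i$ has a passage $e\in c$, the component at $c$ is
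$$\begin{cases}\bar\psi_e(x;\xi)-G_\ell(x-\theta_e^\ell),& e\text{ in block }k,\\ \psi_e(x;\xi_{i,\ell,k-1},\xi)-\bar\psi_e(x;\xi_{i,\ell,k-1}),& e\text{ in block }k-1.\end{cases}$$
All other components are zero. The displayed component vanishes for $|x-\theta_e^\ell|\ge m_\ell$. By (7) and telescoping,
$$\int X_{i,k}(\xi)\,\pi(d\xi)=0,\qquad A^{\ell+1}-A^\ell=\sum_{i,k}X_{i,k}(\xi_{i,\ell,k}).\tag{8}$$
The first identity holds for any previous choice $\xi_{i,\ell,k-1}$.

Partition $\mathbb R^3$ into a grid of cubes of side $vT_\ell$. At step $k$, the UAVs with a passage in block $k-1$ or $k$ are grouped by the cube containing their predicted position $x_{d,i}((\Theta_i^\ell)^{-1}(kT_\ell))$. The other UAVs set $\xi_{i,\ell,k}=0$. Each group $\mathcal G$ solves the following problem on its own.

**Problem 1.**
$$\min_{\xi_i\in[-1,1],\ i\in\mathcal G}\ \Big\|\sum_{i\in\mathcal G}X_{i,k}(\xi_i)\Big\|_\ell,\qquad \|Y\|_\ell:=\max_c\big(\sup|Y_c|+m_\ell\sup|Y_c'|\big).$$

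A minimizer exists by compactness, and we take the lexicographically smallest.

After the last level, each corridor sorts its times $\theta_e^J$ as $\theta_1\le\theta_2\le\cdots$, breaking ties by UAV index. The $n$th passage receives the extra delay
$$w_n=\max_{j\le n}\big[(n-j)\Delta-(\theta_n-\theta_j)\big]\ge0.\tag{9}$$
The times $\theta_n+w_n$ are then at least $\Delta$ apart.

It remains to realize these times. Put $H_0=C_0T(W)$ and $L_0=\min\{L/2,H_0\}$. Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\beta(0)=1$. Let $\chi_i$ be the indicator of the $2H_0$-neighborhood of the nominal passage times of UAV $i$, smoothed by a fixed mollifier scaled to radius $H_0$. UAV $i$ uses the delay
$$y_i(s)=\chi_i(s)\big(\Theta_i^J(s)-s\big)+\sum_{e\text{ of UAV }i}w_e\,\beta\Big(\frac{s-s_e}{L_0}\Big).\tag{10}$$

**Algorithm 1** (receding-horizon corridor coordination).

1. Set $\mu=M(L)/C_0$ and $m_*=M(\lambda\sigma^2L)$, where the absolute constant $\lambda\in(0,1)$ is fixed in the proof of Theorem 2.
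2. At each level $\ell<J$, for increasing $k$, every group solves Problem 1 and updates (6). The levels run concurrently, with coarser levels ahead of finer ones.
3. Each corridor assigns the delays (9) as its provisional times become available.
4. Each UAV follows the virtual time defined by (10).

## IV. Safety Proof

The output of Algorithm 1 respects the headway by construction. The difficulty is to show that the delays (9) are small enough to be flown. We first state how small they must be, then bound the provisional traffic with the headway relaxed, and finally return to the original problem.

**Lemma 1.** There is an absolute constant $C_0$ such that the following hold for all choices of $\mu$, $m_*$ and $\xi_{i,\ell,k}$.

(i) For $\ell\le J$, we have $|\Theta_i^\ell(s)-s|\le W$, $|(\Theta_i^\ell)'-1|\le\varepsilon/2$ and $|(\Theta_i^\ell)''|\le a/4$. The derivative bounds persist after two further maneuvers of the form (6), each with any amplitude $m$ and period $C_0T(m)$.

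(ii) If every $w_e\le3\min\{W,M(L)/C_0\}$, then (10) defines safe admissible virtual times with $|\delta_i|\le4W$.

*Proof.* In this proof $C$ does not depend on $C_0$. The displacement is at most $\sum m_\ell/2\le W$. The function $z_\ell(x)=m_\ell Z(x/T_\ell)$ satisfies
$$|z_\ell'|\le\frac{C\varepsilon}{C_0}\frac{m_\ell}{b_\ell},\qquad |z_\ell''|\le\frac{Ca}{C_0}\frac{m_\ell}{b_\ell}.$$
Moreover,
$$\sum_\ell\frac{m_\ell}{b_\ell}\le\sum_\ell2^{-\ell/2}+\sum_\ell\min\{r_\ell,r_\ell^{-1}\}^{1/2}<11,$$
and two further maneuvers add $2$ to this sum. For any of the compositions $\Theta$, the chain rule gives
$$\Theta'=\prod_\ell(1+z_\ell'),\qquad \Theta''=\sum_\ell z_\ell''\,\big((\Theta^\ell)'\big)^2\prod_{j>\ell}(1+z_j').$$
Hence $|\Theta'-1|\le C\varepsilon/C_0$ and $|\Theta''|\le Ca/C_0$, which proves (i) for large $C_0$.

For (ii), we have $|\chi_i'|\le C/H_0$ and $|\chi_i''|\le C/H_0^2$. Landau's inequality also gives $|(\Theta_i^J)'-1|\le C\sqrt{aW}$. Thus the first term of (10) has first and second derivatives bounded by $C\varepsilon/C_0$ and $Ca/C_0$.

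The bumps in the second term do not overlap. They obey the same bounds: use $w_e\le3M(L)/C_0$ if $L_0=L/2$, and $w_e\le3W$ if $L_0=H_0$. For large $C_0$, admissibility follows from (2). Finally, $|y_i|\le4W$ and $s_e+y_i(s_e)=\theta_e^J+w_e$. ∎

From now on $C_0$ is fixed and absorbed into $C$.

### A. Relaxed Case

We use the following theorem of Guo, Fang and Lu [12, Theorem 1.1]. A second proof, with constant 36, is given in [13].

> *For any $v_1,\dots,v_n\in\mathbb R^d$ with $\|v_j\|_2\le1$, there are signs such that $\|\sum_j\pm v_j\|_\infty\le K:=3\sqrt{2\pi}$.*

The same bound holds for finitely many vectors in $\ell^2$. Indeed, apply it to the first $d$ coordinates and take a signing that occurs for infinitely many $d$.

**Lemma 2.** The optimal value of Problem 1 is at most $C\sqrt{T_\ell/L}$, provided that $\mu\ge M(L)/C_0$.

*Proof.* Since $b_\ell\ge m_\ell>\mu$, (3) gives $T_\ell\ge L$. Since $(\Theta_i^\ell)'\ge1/2$, a UAV has at most $5T_\ell/L$ passages in two consecutive blocks. Rescale $x$ so that $m_\ell=1$. Each nonzero component of $X_{i,k}(\xi)$ is then supported in an interval of length $2$, and it and its second derivative are bounded by $C$.

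We encode a continuous function $Y$ by weighted Faber–Schauder coefficients. These are the values $Y(n)$, $n\in\mathbb Z$, and the numbers
$$2^{5j/4}\Big[Y(n2^{-j})-\tfrac12Y((n-1)2^{-j})-\tfrac12Y((n+1)2^{-j})\Big],\qquad j\ge1,\ n\text{ odd}.$$
For one component, at most $C2^j$ brackets at depth $j$ are nonzero, and each has size at most $C4^{-j}$. The squared $\ell^2$ norm of its code is therefore at most $C+C\sum_j2^{-j/2}\le C$. So $X_{i,k}(\xi)$ is encoded by a vector $V_i(\xi)$ with
$$\|V_i(\xi)\|_2\le B:=C\sqrt{T_\ell/L}.$$
By (8), this vector has mean zero under $\pi$.

Conversely, suppose that all coefficients of $Y$ have size at most $D$. Its piecewise linear interpolant on $\mathbb Z$ is bounded by $D$ and is $2D$-Lipschitz. Refining the grid to $2^{-j}\mathbb Z$ adds a function bounded by $2^{-5j/4}D$, with Lipschitz constant at most $2^{-j/4}D$. Hence $Y$ is bounded by $CD$ and is $CD$-Lipschitz. It thus suffices to find $\xi_i$ with $\|\sum_iV_i(\xi_i)\|_\infty\le CB$.

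Take $j_0$ with $2^{j_0}\ge|\mathcal G|^2$. The average of $2^{j_0}$ independent samples of $V_i$ has mean squared norm at most $B^2/|\mathcal G|^2$. So each UAV has a list of $2^{j_0}$ values of $V_i$ whose average has norm at most $B/|\mathcal G|$. The sum of these averages has norm at most $B$.

When the lists have length $2^j$, split each into pairs $\{V,V'\}$ and keep one member of every pair. The sum of the averages changes by $2^{-j}\sum\pm(V-V')$, where the sum runs over the pairs of all UAVs. By the quoted theorem, we can make this change at most $2^{1-j}KB$ in the maximum norm. When one value per UAV remains, their sum has maximum norm at most $(1+2K)B$. ∎

**Theorem 1.** Suppose that Assumptions 1–2 hold and that $\mu\ge M(L)/C_0$. Let $\nu=T(m_*)/L$. If all levels $\ell<J$ solve Problem 1, then for every corridor $c$ and closed interval $I$,
$$\#\{e\in c:\theta_e^J\in I\}\le\Big(\frac\rho\Delta+\frac{C\sqrt\nu}{m_*}\Big)(|I|+2\mu)+C\sqrt\nu.\tag{11}$$

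*Proof.* Fix $\ell$, $c$ and $x$, and consider a group at step $k$ that contributes to $A_c^{\ell+1}-A_c^\ell$, or to its derivative, at $x$. Then $|x-kT_\ell|\le m_\ell+T_\ell\le2T_\ell$. Since $(\Theta_i^\ell)'\ge1/2$, its cube lies within $2vT_\ell$ of the entry point of $c$. At most $C$ groups satisfy both conditions. By (8) and Lemma 2,
$$\|A^{\ell+1}-A^\ell\|_\ell\le C\sqrt{T_\ell/L}.$$

If $r_\ell\le1$, then $b_\ell\le r_\ell^{1/2}m_*$, and (3) gives
$$|A_c^{\ell+1}-A_c^\ell|\le Cr_\ell^{1/8}\sqrt\nu.$$
If $r_\ell>1$, then $b_\ell\le r_\ell^{3/2}m_*$, and
$$|(A_c^{\ell+1}-A_c^\ell)'|\le Cr_\ell^{-1/4}\sqrt\nu/m_*.$$
Both bounds sum geometrically over their ranges of $\ell$.

The density $G_0'$ is a mixture of uniform densities on intervals of length $W$. Assumption 2 therefore gives $(A_c^0)'\le\rho/\Delta$. For $I=[x,x']$, it follows that $A_c^J(x'+\mu)-A_c^J(x-\mu)$ is at most the right side of (11). Since $m_J\le\mu$, each passage with $\theta_e^J\in I$ contributes $1$ to this difference. All other contributions are nonnegative. ∎

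### B. Original Problem

**Theorem 2.** There are absolute constants $C_1,C_2$ with the following property. Suppose that $p,q\ge1$ and that Assumptions 1–2 hold with
$$\rho\le1-C_1\eta(p,q).$$
Then Algorithm 1 produces safe admissible virtual times with $|\delta_i|\le4W$, and it has horizon $H=C_2T(W)$. Moreover, $\delta_i(t)=0$ whenever $t$ is farther than $H$ from every nominal passage time of UAV $i$.

*Proof.* Here $\nu=\lambda\sigma^2$, so $C\Delta\sqrt\nu=C\sqrt\lambda\,M(L)$. Fix $\lambda$ so small that this is at most $\mu=M(L)/C_0$. By (3) and (4),
$$\frac{C\Delta\sqrt\nu}{m_*}\le C\lambda^{-3/2}\frac{M(L)}{M(\sigma^2L)}=:C_1\eta(p,q).$$
Thus (11) shows that a closed interval $I$ contains at most $(|I|+3\mu)/\Delta$ provisional times of any corridor. It also contains at most $(|I|+3W)/\Delta$ of them, by Assumption 2 and $|\theta_e^J-s_e|\le W$. Taking $I=[\theta_j,\theta_n]$ in (9) gives $w_n\le3\min\{\mu,W\}$, so Lemma 1(ii) applies. The delay (10) vanishes at distance more than $3H_0$ from the passages of UAV $i$, which gives the last assertion.

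It remains to bound the horizon. The *level-$\ell$ data up to $x$* are the maps $\Theta_i^\ell$, the paths and the passages, restricted to $\{s:\Theta_i^\ell(s)\le x\}$. Step $k$ uses only these data up to $(k+1)T_\ell$. Hence the level-$(\ell+1)$ data up to $x$ are determined by the level-$\ell$ data up to $x+m_\ell/2+2T_\ell\le x+3T_\ell$. Since $b_\ell\le2^{-\ell/2}W$,
$$\sum_\ell T_\ell\le C_0T(W)\sum_\ell2^{-\ell/4}\le CT(W).$$
By (9) and (10), the delays up to $s$ are determined by the level-$J$ data up to $s+3H_0+W$. Finally, $|\gamma_i(t)-t|\le4W\le2T(W)$. So the output up to time $t$ uses the mission of UAV $i$ only up to $\gamma_i(t)+CT(W)$. ∎

In particular, a common mission whose first and last $H$ units contain no passages starts synchronized and ends with exactly simultaneous arrival.

*Remark.* To obtain the sampled double integrator of [3] with step $h$, set
$$\delta^k=\frac{\delta(kh+\frac h2)+\delta(kh-\frac h2)}2,\qquad \dot\delta^k=\frac{\delta(kh+\frac h2)-\delta(kh-\frac h2)}h,\qquad u^k=\frac{\dot\delta^{k+1}-\dot\delta^k}h.$$
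These satisfy its dynamics and the same rate and acceleration bounds. By Taylor's formula, entry times change by $O(ah^2)$. Entry-time errors bounded by $d$, whether from sampling or from path-following, are covered by applying Theorem 2 with headway $\Delta+2d$.

### C. Weak Acceleration

Theorem 2 says nothing when $q$ is small. The next result, which concerns offline schedules, covers that range.

**Theorem 3.** There is an absolute constant $p_0$ such that $\rho_\Lambda>0$ whenever $p\ge p_0$, for every $a>0$ and $\Lambda\ge4$.

*Proof.* We first establish a thinning step. Suppose that the current schedules satisfy $\Theta_i'\ge1/2$, and that each corridor has at most $n$ times in any closed interval of length $m$, where $T(m)\ge L$. Let $k\in\{2,4\}$ and $0<x\le m$. We claim that if
$$\frac{T(m)}L\Big(\frac{nx}m\Big)^{k-1}\le\frac1{C_3},\tag{12}$$
with $C_3$ a suitable absolute constant, then some maneuver of amplitude $m$ and period $C_0T(m)$ leaves fewer than $k$ times of each corridor in every closed interval of length $x$.

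Choose all its variables independently from $\pi$. Only $k$ passages whose current times are within $2m$ of each other can end in such an interval. They belong to distinct UAVs, so their shifts are independent and uniform. This bad event therefore has probability at most $P=(2x/m)^{k-1}$.

Each event involves $2k$ variables. Each variable affects at most $CT(m)/L$ passages, and each passage belongs to at most $(4n)^{k-1}$ events. So an event shares variables with at most $d=C(T(m)/L)(4n)^{k-1}$ others. The Lovász local lemma [16] states that all events can be avoided if $4Pd\le1$, and this follows from (12).

Now put $x_0=\max\{\Delta,\varepsilon L,\varepsilon^2/a\}$, so that $T(m)=m/\varepsilon\ge L$ for $m\ge x_0$. Take a large $x_1\ge x_0$ and let $\rho=\Delta/x_1$. A nonempty pattern then has $W\ge x_1$.

Apply Theorem 1 with $\mu=m_*=x_1$. It leaves at most $C\sqrt\nu$ times per corridor in any interval of length $x_1$, where $\nu=x_1/(\varepsilon L)\ge1$. Next, thin with $(m,x,k)=(x_1,x_0,4)$. The left side of (12) is $O(x_1^{-1/2})$, so this is possible for some $x_1$ depending only on $\varepsilon,a,L,\Delta$.

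Finally, thin with $(m,x,k)=(x_0,\Delta,2)$ and $n=3$. The left side of (12) equals $3/p$, so $p_0=3C_3$ suffices. The resulting schedules are safe. They are admissible by Lemma 1(i) and (2), and their delays are at most $W+x_1/2+x_0/2\le2W$ in size. ∎

## V. Worst-Case Scenarios

We now construct three kinds of traffic that establish the converse statements.

### A. Heavy Traffic

The following is a zero-sum version of the random-sign embedding of $\ell_2$ into $\ell_1$ [17].

**Lemma 3.** For every even $n$, there are $R\le Cn$ vectors $\mathbf h_r\in\{-1,1\}^n$, each with zero sum, such that
$$\frac R{10}\|z-\bar z\mathbf 1\|_2\le\sum_{r=1}^R|\mathbf h_r\cdot z|\le4R\|z\|_2\qquad(z\in\mathbb R^n),$$
where $\bar z$ is the mean of the entries of $z$.

*Proof.* It suffices to consider unit vectors $z\perp\mathbf1$. Generate $\mathbf h$ from a uniformly random perfect matching, giving the two ends of each pair opposite random signs. Then $Y=\mathbf h\cdot z=\sum\pm(z_i-z_j)$, with $\sum(z_i-z_j)^2\le2$. So $Y$ is sub-Gaussian with an absolute constant, $\mathbb EY^4\le12$, and $\mathbb EY^2=n/(n-1)$. Hölder's inequality gives $1/4\le\mathbb E|Y|\le\sqrt2$.

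The average of $R$ independent copies of $|Y|$ lies in $[1/5,2]$ except with probability $2e^{-R/C}$. For $R$ a large multiple of $n$, some choice achieves this on a whole $1/40$-net of size at most $81^n$. This average is a seminorm in $z$. On the whole unit sphere it is therefore at most $2/(1-1/40)\le4$ and at least $1/5-4/40$. ∎

**Theorem 4.** If $p,q\ge1$ and $\Lambda\ge4$, then $1-\rho_\Lambda\ge\eta(p,\Lambda q)/C$.

*Proof.* We use nearly full corridors to force a sparse stream of UAVs to be spread evenly in time, which is impossible.

*Parameters.* Put $\tilde M(t)=\min\{\varepsilon t,\Lambda at^2\}$ and $\tilde\sigma=\tilde M(L)/\Delta\ge1$. Let $B$ be a large absolute constant. The constants $C$ below do not depend on $B$. Choose an even $n\in[B\tilde\sigma^2,2B\tilde\sigma^2]$. Let $Q=2^dn$, where $d\ge0$ is least with $Q\Delta\ge\tilde M(BnL)$. Set
$$W=(Q+\tilde\sigma)\Delta,\qquad \rho=Q\Delta/W.$$
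By (3), $\tilde M(BnL)\ge n\Delta$, so $Q\Delta\le2\tilde M(BnL)$. Hence $W\le4\tilde M(BnL)$. Also $2^d\le2B^2n\tilde\sigma\le2n^4$, so $d\le Cn$. By (3) and (4), applied to $\tilde M$,
$$1-\rho=\frac{\tilde M(L)}W\ge\frac{\eta(p,\Lambda q)}{16B^4}.$$
It suffices to build a pattern with these $W,\rho$ that cannot be served.

*The pattern.* Each corridor $c$ is assigned a time $t_c$. A *stream* consists of $P$ UAVs that use the same corridors, the $j$th being due at $c$ at time $jW+t_c$, for $j=1,\dots,P$. Every corridor will carry exactly $Q$ streams, so Assumption 2 holds.

To *compare* two disjoint, equally large sets of streams $S,S'$ at time $t$, create three corridors with times $t-L$, $t$ and $t+L$. The streams in $S$ use the outer two, and those in $S'$ use the middle one. Add $Q-|S|$ new filler streams that use all three.

Let $t_r=3rL$, and let $S_0$ be a set of $n$ streams. The pattern has three parts.

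1. For $r=1,\dots,R$, compare at time $t_r$ the two halves of $S_0$ defined by the vector $\mathbf h_r$ of Lemma 3.
2. For $j=0,\dots,d-1$, compare $S_j$ with an equally large new set $S_j'$ at time $t_{R+j+1}$, and put $S_{j+1}=S_j\cup S_j'$.
3. Send the $Q$ streams of $S_d$ through one corridor at time $t_{\rm end}=t_{R+d+1}\le CnL$.

Assumption 1 holds. Suppose that safe admissible delays $y_{i,j}$ exist with $|y_{i,j}|\le\Lambda W$, where $i$ now indexes streams.

*Profiles.* Fix a smooth $\kappa\ge0$ supported in $[-1/8,1/8]$ with integral one. Define
$$f_i(t,x)=\sum_{j=1}^P\kappa\Big(x-j-\frac{y_{i,j}(jW+t)}W\Big),\qquad \|f\|=\frac1P\int|f|\,dx.$$
Each $f_i(t)$ has norm one and is supported in $I=[-\Lambda,P+\Lambda+1]$. By (2), Landau's inequality and $W\ge\tilde M(BnL)$,
$$|y_{i,j}'|\le6\min\{\varepsilon,\sqrt{\Lambda aW}\}\le\omega W,\qquad \omega:=\frac6{BnL}.$$
So the centers of the bumps move with speed at most $\omega$, and $\omega t_{\rm end}\le C/B$. The same estimates give $\|\partial_tf_i\|\le C\varepsilon/W$ and $\|\partial_t^2f_i\|\le C\Lambda a/W$. Hence
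$$\|f_i(t-L)-2f_i(t)+f_i(t+L)\|\le C\tilde M(L)/W\le C\tilde\sigma/Q.\tag{13}$$

At a corridor, safety makes the centers $\Delta/W$-separated. Comparing their sum with an integral gives the pointwise bound
$$\sum_{i\text{ uses }c}f_i(t_c,x)\le D:=Q+\tilde\sigma+\int|\kappa'|.$$
Take $P\ge D(2\Lambda+1)$. Then
$$\Big\|\sum_{i\text{ uses }c}f_i(t_c)-D\mathbf1_I\Big\|=\frac{D|I|}P-Q\le C\tilde\sigma.\tag{14}$$
In a comparison at time $t$, apply (14) to the outer corridors and sum (13) over their $Q$ streams. This shows that $S$ and the fillers together have a profile within $C\tilde\sigma$ of $D\mathbf1_I$ at time $t$. The middle corridor gives the same bound for $S'$ and the fillers. Therefore
$$\Big\|\sum_{i\in S}f_i(t)-\sum_{i\in S'}f_i(t)\Big\|\le C\tilde\sigma.\tag{15}$$

*The streams of $S_0$ nearly coincide.* Let $\mathbf f=(f_i)_{i\in S_0}$, and let $\bar f_j$ be the mean profile of $S_j$. For vector-valued functions write $\|\mathbf g\|_*=P^{-1}\int\|\mathbf g(x)\|_2\,dx$. Put $E=\|\mathbf f(0)-\bar f_0(0)\mathbf1\|_*$.

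For large $B$, no center moves by more than $1/4$ during $[0,t_{\rm end}]$. On this interval,
$$|\partial_tf_i(t,x)|\le C\omega\int_{x-1/2}^{x+1/2}f_i(0,x')\,dx'.$$
Minkowski's inequality gives
$$\|\partial_t\mathbf f(t)\|_*\le C\omega\|\mathbf f(0)\|_*\le C\omega(E+\sqrt n).$$
Using (15) and both bounds of Lemma 3,
$$\frac{RE}{10}\le\sum_r\|\mathbf h_r\cdot\mathbf f(t_r)\|+\int_0^{t_R}\sum_r\|\mathbf h_r\cdot\partial_t\mathbf f\|\,dt\le CR\tilde\sigma+\frac{CR}B(E+\sqrt n).$$
Since $\tilde\sigma\le\sqrt{n/B}$, we obtain $E\le C\sqrt{n/B}$ for large $B$. By Cauchy–Schwarz, some $i\in S_0$ satisfies
$$\|f_i(0)-\bar f_0(0)\|\le E/\sqrt n\le C/\sqrt B.\tag{16}$$

*Their mean is nearly flat.* By (15), $\|\bar f_{j+1}-\bar f_j\|\le C\tilde\sigma/(2^jn)$ at time $t_{R+j+1}$. Between these times we use $\|\partial_t\bar f_j\|\le C\omega$. Telescoping up to the last corridor and applying (14) there,
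$$\|\bar f_0(0)-(D/Q)\mathbf1_I\|\le C\omega t_{\rm end}+C\tilde\sigma/n\le C/B.$$
Together with (16), this gives $\|f_i(0)-(D/Q)\mathbf1_I\|\le C/\sqrt B$. However, $f_i(0)$ is supported on a set of measure at most $P/4$, and $D\ge Q$. The norm is therefore at least $3/4$, a contradiction for large $B$. ∎

### B. Corridors Without Overtaking

If UAVs cannot change order between corridors, no positive load can be guaranteed.

**Theorem 5.** If $p<1/6$, then $\rho_\Lambda=0$ for every $a>0$ and $\Lambda\ge4$.

*Proof.* Fix $\rho\in(0,1]$ and an integer $k>4\Lambda/\rho$. Put $n=4k$ and $\zeta=1/(4n)$. Take a multiple $Q$ of $4n$ with $\zeta^nQ\ge2$, and let $W=Q\Delta/\rho$.

The UAVs are the cells of a $Q\times Q$ array. List all $k$-tuples of disjoint $Q$-element sets of cells, with indices $0\le j<j_0$. For $0\le j\le j_0$, each row meets a new corridor at nominal time $3jL$, and each column meets a new corridor at time $(3j+1)L$. For $j<j_0$, each set in the $j$th tuple meets a new corridor at time $(3j+2)L$. Assumptions 1–2 hold. Suppose that safe admissible delays exist with $|y_u|\le\Lambda W$ for every cell $u$.

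If $u$ and $u'$ share a row or column, then $|y_u-y_{u'}|\ge\Delta$ at points spaced $3L$ apart. By (2), this difference changes by at most $6\varepsilon L<\Delta$ over a distance $3L/2$. Its sign is therefore constant on $I=[L,3j_0L]$. Order the cells by $y_u(L)$, breaking ties arbitrarily. Within each row and column, this order persists throughout $I$.

We count increasing walks by a standard peeling argument for edge-ordered graphs. Let $E_0$ be the set of all cells. Obtain $E_{j+1}$ from $E_j$ by deleting the $\zeta Q$ largest cells of $E_j$ in every row and every column, or all of them if there are fewer. Then $|E_n|\ge Q^2/2$. Each cell of $E_{j+1}$ has at least $\zeta Q$ larger cells of $E_j$ in its row, and at least $\zeta Q$ in its column.

Starting in $E_n$, we thus find at least $\zeta^nQ^{n+2}/2$ increasing sequences $u_0,\dots,u_n$ whose steps run alternately along a row and a column, beginning with a row. Such a sequence is determined by its $2k+1$ even-indexed cells. By averaging, we can fix $u_0,u_4,\dots,u_{4k}$ so that at least $\zeta^nQ^{2k}/2$ choices of $(u_2,u_6,\dots,u_{4k-2})$ remain. Each of these $k$ coordinates then takes at least $\zeta^nQ^2/2\ge Q$ values.

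Hence there are $Q$-element sets $B_1,\dots,B_k$ such that, throughout $I$,
$$y_{u_{4j-4}}<y_u<y_{u_{4j}}\qquad(u\in B_j).$$
These sets are disjoint, so they form one of the listed tuples. At its nominal time, which lies in $I$, safety spreads the delays in each $B_j$ over at least $(Q-1)\Delta$. At that time,
$$y_{u_{4k}}-y_{u_0}>k(Q-1)\Delta\ge k\rho W/2>2\Lambda W,$$
a contradiction. ∎

### C. Prediction Horizon

**Theorem 6.** Let $\rho\le1$ and $\rho W\ge2\Delta$. Suppose that a deterministic scheme with horizon $H$ produces safe admissible virtual times for every fleet and every pattern satisfying Assumptions 1–2. Then $H\ge\rho T(W)/96$, and some pattern forces $\max_i\sup|\delta_i|\ge\rho W/6$.

*Proof.* Let $n=\lfloor\rho W/\Delta\rfloor$, so that $(n-1)\Delta\ge\rho W/3$. Sending $n$ UAVs to one corridor at the same nominal time proves the second claim.

For the first, we may assume $H>0$. Fix $\zeta>0$. Run the scheme on a large fleet with no passages, whose paths stay within $vH$ of the origin, and let $s_i=\gamma_i(0)$. If the fleet is large enough, some $n$ UAVs have slopes $y_i'(s_i)$ within $\zeta$ of each other. Alter their paths beyond $s_i+H$ so that they meet a corridor at the origin at virtual times $s_i+2H$. The new pattern satisfies Assumptions 1–2, and the output up to time $0$ is unchanged.

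The real entry times are $2H+y_i(s_i+2H)-y_i(s_i)$. By (2), any two differ by at most
$$\min\{8\varepsilon H,\ 2\zeta H+32aH^2\}\le32M(H)+2\zeta H.$$
Safety requires this to be at least $\rho W/3$. Letting $\zeta\to0$ and using (3) gives $H\ge T(\rho W/96)\ge\rho T(W)/96$. ∎

## VI. Conclusion and Future Work

In the corridor model of Section II, virtual-time control can replace preplanned separation when the vehicles have enough room to maneuver between corridors. The planner then needs only to limit demand over coarse windows. For $p,q\ge1$ and fixed $\Lambda$, the capacity lost has exact order $\eta(p,q)$. A local receding-horizon scheme attains this order, with a horizon independent of fleet size and mission length. For $p<1/6$, no controller can guarantee any positive load with deviations bounded by a fixed multiple of the window.

The exact threshold in $p$ and the order of the capacity for small $q$ remain open. Other directions are large disturbances that arise inside the horizon, bounds on the number of corridors per unit volume, and an implementation with practical constants.
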